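# SFR: Approximating Wide-Head Softmax Attention on Scale-Free Random Images in Almost-Linear Time at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale-Free Attention (SFA) is motivated by the inverse-square spectrum of natural images, but its error bounds need the content of each pooled block to be nearly constant. We show that the spectrum itself makes full softmax attention cheap to approximate. We assume that the $N$ tokens have independent, possibly non-Gaussian channels with logarithmic covariance and a moment bound. We also assume a wide head, with at least polylogarithmic stable rank and a small diagonal and trace. A randomized refinement of the SFA partition then approximates every output with vanishing expected error using $N\exp((\log N)^{1/3+o(1)})$ inner products, at every normalized inverse temperature $\gamma$. For fixed $\gamma<2$, it needs only $N\operatorname{polylog}N$. The exponent $1/3$ is optimal among dimension-independent bounds. For fixed $\gamma>2$ and $\eta>0$, on Gaussian inputs of sufficiently large dimension, any algorithm that reads only $N\exp((\log N)^{1/3-\eta})$ adaptively chosen linear summaries of the logits has total variation error tending to one.

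## 1 Introduction

Softmax attention over $N$ tokens compares $N^2$ pairs. Under the strong exponential time hypothesis, no truly subquadratic algorithm has a nontrivial worst-case guarantee once the dimension and the logits are logarithmic in $N$ (Haverbeck et al., 2026). A fast method must therefore use some property of its inputs. For images, the natural candidate is the approximately inverse-square power spectrum (Ruderman & Bialek, 1994).

Huang et al. (2026) built SFA on this property. Each query sees $O(\log N)$ mean-pooled blocks whose sizes grow with distance. Their analysis writes each logit as a logarithmic function of distance plus a content term, and it bounds the error when that term varies little inside each block. Under an inverse-square spectrum, however, content varies inside a block of $m$ tokens with variance proportional to $\log m$. This leaves open whether scale-free statistics make full attention cheap, and at what cost.

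We answer this question for wide heads acting on independent scale-free channels. Our algorithm, **Scale-Free Refinement (SFR)**, starts from the SFA partition and splits query and key blocks together, keeping each pair with a probability set by its pooled logit. We make three contributions.

**Almost-linear attention at every temperature.** Under the assumptions of Section 3.1, SFR approximates full self-attention with $N\exp((\log N)^{1/3+o(1)})$ inner products. No Gaussianity is assumed, and the logits may be arbitrarily large.

**A matching exponent.** For $\gamma>2$ and Gaussian inputs of sufficiently large dimension, no adaptive choice of linear summaries improves the exponent $1/3$. Since SFR needs only $N\operatorname{polylog}N$ summaries for $\gamma<2$, the threshold for dimension-independent polylogarithmic overhead is $\gamma=2$.

**The need to pool queries.** On the same inputs, an algorithm that treats queries separately needs more than $\exp((\log N)^{1/2-\eta})$ summaries per query.

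## 2 Related Work

**Complexity of attention.** Almost-linear worst-case algorithms are known for small logits in logarithmic dimension (Alman & Song, 2023; Schröder & Mackey, 2026). At arbitrary temperature, Gupta et al. (2026) give subquadratic time in fixed dimension, and Huang & Chen (2026) reach near-linear time in dimension at most three. KDEformer (Zandieh et al., 2023) and HyperAttention (Han et al., 2024) depend on parameters of the attention matrix. Zharkov et al. (2026) use priority sampling and assume an inner-product search oracle. We know of no earlier almost-linear guarantee at every temperature and in high dimension that follows from a spectral model of the tokens.

**Multiscale approximation.** Refining pairs of blocks is the dual-tree strategy of Gray & Moore (2000). It appears in MRA (Zeng et al., 2022) and QuadTree attention (Tang et al., 2022). Random pruning with inverse-probability weights goes back to Horvitz & Thompson (1952) and, on trees, Knuth (1975). Our additions are the retention rule and its analysis.

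**Log-correlated fields.** A softmax of log-correlated Gaussian logits is a discrete multiplicative chaos (Kahane, 1985), and $\gamma=2$ is its freezing point (cf. Derrida & Spohn, 1988). The closest algorithmic results concern a single Gibbs measure on a tree. Ho & Maillard (2022) give an efficient sampler at high temperature and an $\exp(c\sqrt{\text{depth}})$ lower bound at low temperature, using the path asymptotics of Chen et al. (2019). Lee & Wu (2024) obtain total variation guarantees at high temperature. Theorem 4.2(b) is an analogue of the Ho–Maillard bound. Our main results concern $N$ correlated Gibbs measures at once, where the exponent drops to $1/3$.

## 3 Scale-Free Refinement

Tokens lie on an $L\times L$ grid with $L=2^n$. Put $N=L^2$ and $T=\log L$. Token $j$ has features $x_j\in\mathbb R^d$ and a value $v_j\in\mathbb R^{d_v}$. One head computes

$$z_{ij}=x_i^\top Wx_j+g_{ij},\qquad a_{ij}=\frac{e^{z_{ij}}}{\sum_k e^{z_{ik}}},\qquad y_i=\sum_j a_{ij}v_j,$$

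where $W\ne0$ is the deterministic product of the query and key projections and $g$ is a position bias. The normalized inverse temperature is $\gamma=\sqrt T\,\|W\|_F$. Put $\theta=\min(\gamma,2)$.

### 3.1 Logarithmic correlation as an input model

Our assumptions involve two constants, $A$ and $C_0$.

**(H1) Scale-free channels.** The $d$ fields $(x_j^c)_j$ are independent and centered. They have a common covariance $\Sigma$ and satisfy

$$\Big|\Sigma_{jk}-\log\frac{L}{1+\|j-k\|}\Big|\le A,\qquad \mathbb E\max_j|x_j^c|^4\le T^A.$$

**(H2) A wide head.**

$$\|W\|_{\rm op}+\Big(\sum_cW_{cc}^2\Big)^{1/2}\le T^{-C_0}\|W\|_F,\qquad |\operatorname{tr}W|\le A\max(1,\gamma).$$

**(H3) A slowly varying bias.** For each $i$, the bias $g_{ij}$ varies by at most $A$ over each key block of the partition in Section 3.2. It may depend on the input. An example is $-\alpha\log(1+\|i-j\|)$ with bounded $\alpha$.

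The Gaussian field with spectral density $2\pi/(\|\omega\|^2+L^{-2})$ satisfies (H1). So does a mosaic with sharp edges: choose a dyadic side length uniformly, shift a tiling by such squares at random, and color the squares independently by $\pm\sqrt T$. Condition (H2) can hold in polylogarithmic dimension. Since $\mathbb E\,x_i^\top Wx_j=(\operatorname{tr}W)\Sigma_{ij}$, the model contains the logarithmic term of Huang et al. together with the content that accompanies it.

### 3.2 Block pairs of the multiscale partition

Call two dyadic blocks of equal size *adjacent* if one lies in the $3\times3$ neighborhood of the other. A *root* is a pair $(I_0,J_0)$ of non-adjacent blocks of equal size whose parents are adjacent. Every token pair is either adjacent or lies in exactly one root. Each query belongs to at most 27 roots per scale. This is the SFA partition with single tokens as base blocks.

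Let a root have side $e^S$, and let $I\subseteq I_0$ and $J\subseteq J_0$ be dyadic blocks with sides $e^s$ and $e^t$. Writing bars for block means, define

$$u(I,J)=\frac\theta\gamma\,\bar x_I^\top W(\bar x_J-\bar x_{J_0}),\qquad
\mu(I,J)=\frac{|I||J|}{|J_0|}\exp\Big(u(I,J)-\frac{\theta^2(T-s)(S-t)}{2T}\Big).\tag{1}$$

The score $\mu$ combines a token-count correction on both sides with a correction for the variance of the pooled logit.

### 3.3 Random refinement and shared normalization

Fix a budget $K\ge1$.

1. Keep all adjacent token pairs and all roots, and give them retention probability $\pi=1$.
2. Split each kept block pair $(I',J')$ that is larger than a token pair into its 16 children. For a child $(I,J)$, set $\pi(I,J)=\min\{\pi(I',J'),K\mu(I,J)\}$. Keep it independently with probability $\pi(I,J)/\pi(I',J')$.
3. For each $i$, apply one softmax to $z_{ij}-\log\pi(i,j)$ over the kept token pairs $(i,j)$. Output the resulting average $\widehat y_i$ of the values.

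Once the projections $W^\top x_i$ are formed, all block means cost $O(Nd)$. Each later inner product costs $O(d+d_v)$ real operations including aggregation, provided $g_{ij}$ takes constant time to evaluate.

## 4 Accuracy, Cost and Scale Structure

**Accuracy at every temperature.** Expectations below cover both the input and the random choices of SFR.

**Theorem 4.1.** *For all $A,p\ge1$ there are constants $C_0,C$ such that the following holds for all large $L$. Assume (H1)–(H3), with any $\gamma>0$, and run SFR with*

$$K=\exp\Big(C\min\Big\{T^{1/3}(\log T)^{2/3},\ \frac{\log T}{(2-\gamma)_+}\Big\}\Big).$$

*For every query $i$ and all values with $\|v_j\|_2\le1$, which may depend on the tokens,*

$$\mathbb E\|\widehat y_i-y_i\|_2\le T^{-p}.$$

*With probability at least $1-T^{-p}$, SFR evaluates at most $NKT^C$ inner products.*

The constants do not depend on $d$ or $\gamma$. The running time is thus $N^{1+o(1)}$ whenever $d+d_v=N^{o(1)}$.

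**Optimality among adaptive summaries.** A *probe* is any linear functional of the matrix $(z_{ij})$. This includes the logit between any weighted average of queries and any weighted average of keys. A *probe algorithm* is randomized, sees the input only through adaptively chosen probes, and outputs probability vectors $\widehat a_i$. Let $\bar a_i$ be the mean of $\widehat a_i$ over its random choices. Its *error* is

$$\frac1N\sum_i\mathbb E\operatorname{TV}(\bar a_i,a_i).$$

Here $\operatorname{TV}(\bar a_i,a_i)$ is the largest bias of output $i$ over values in $[0,1]$. When $g=0$, both SFA and SFR are probe algorithms. Theorem 4.1 bounds the error of SFR by $T^{-p}$, and stopping it at its cost bound adds at most $T^{-p}$.

**Theorem 4.2.** *Fix $\gamma>2$, $\eta>0$ and $A$. Let $\Sigma$ satisfy the covariance bound in (H1). Suppose it is the restriction of a stationary covariance on $\mathbb Z^2$ with spectral density at least $A^{-1}(\|\omega\|^2+L^{-2})^{-1}$ on $[-\pi,\pi]^2$. Take $d=2d'$ independent Gaussian channels with covariance $\Sigma$, with $d'$ sufficiently large in terms of $L$, and*

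$$g=0,\qquad W=\frac{\gamma}{\sqrt{Td'}}\begin{pmatrix}0&I\\0&0\end{pmatrix}.$$

*The error of a probe algorithm tends to one as $L\to\infty$ in each of these cases:*

*(a) it makes at most $N\exp(T^{1/3-\eta})$ probes in total;*

*(b) it computes each $\widehat a_i$ from at most $\exp(T^{1/2-\eta})$ probes of row $i$ alone.*

These inputs satisfy the hypotheses of Theorem 4.1, so its exponent $1/3$ cannot be lowered. Spatial correlation is also essential. If $\Sigma$ is replaced by $TI$, then $N^2/T^C$ probes are too few (Appendix A.7).

**The origin of the exponent.** Informally, take $\gamma>2$ and follow the ancestors of an attended pair in a large root. At side $e^s$, the logarithm of the score is $2s^2/T$ plus a fluctuation of order $\sqrt s$. The first term is the gain from sharing the search among nearby queries. The largest deficit $\sqrt s-2s^2/T$ has order $T^{1/3}$ and occurs at $s\asymp T^{2/3}$. A query searching alone has no such gain and meets a deficit of order $\sqrt T$.

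## 5 Discussion and Limitations

Our results concern the approximation of a given attention layer. They do not conflict with the experiments on SFA, in which the network can adapt to the operator and the values are not adversarial. We have not tested SFR empirically, and our constants are not optimized.

The upper bound needs independent channels and a wide head, and it does not cover rotary position embeddings. The lower bound concerns probe counts that hold in every dimension. It does not bound running time at a particular small $d$, and it leaves the case $\gamma=2$ open.

## 6 Conclusion

For wide heads on independent scale-free channels, the covariance of the image is enough to approximate full attention with $N^{1+o(1)}$ inner products at every temperature. The dimension-independent overhead per token is polylogarithmic for $\gamma<2$ and $\exp((\log N)^{1/3+o(1)})$ for $\gamma>2$. Reaching the latter rate requires sharing work across queries.

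## Appendix A. Theoretical Details

**Organization of the analysis.** Appendix A.1 collects two facts about logarithmic covariance. Appendix A.2 bounds the error of SFR on a fixed input. Appendices A.3 and A.4 control that bound through four statistics and prove Theorem 4.1. Appendices A.5–A.7 prove Theorem 4.2.

**Notation and scope.** Scales lie in $\mathcal S=\{0,\log2,\dots,n\log2\}$. Let $B_s(j)$ be the dyadic block of side $e^s$ containing $j$, and let

$$r(j,k)=\min\{s\in\mathcal S:\|j-k\|_\infty<e^s\}.$$

Then $\Sigma_{jk}=T-r(j,k)+O(1)$. At most $4e^{2s}$ tokens $k$ satisfy $r(j,k)\le s$, and these include all of $B_s(j)$. On a root of side $e^S$ we have $r(i,j)=S+O(1)$.

We write $\vee$ and $\wedge$ for maximum and minimum, and $\|\cdot\|_\infty$ for the largest absolute entry. Constants $c,C$ may change between lines. In A.1–A.4 they depend only on $A$ and $p$. Throughout, $L$ is large.

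### A.1 Two estimates for logarithmic covariance

**Lemma A.1.** *If a kernel equals $f(r(j,k))+O(1)$ with $f$ 1-Lipschitz, then its average over $B_s(j)\times B_t(k)$ is $f(s\vee t\vee r(j,k))+O(1)$.*

*Proof.* Choose $j',k'$ independently and uniformly in the two blocks, and put $r'=r(j',k')$. The triangle inequality gives

$$r'\le s\vee t\vee r(j,k)+\log4,\qquad r(j,k)\le s\vee t\vee r'+\log4.$$

Counting gives $\mathbb P(r'\le s\vee t-x)\le4e^{-2x}$. Hence $\mathbb E|r'-s\vee t\vee r(j,k)|=O(1)$. ∎

We use Theorem 1.1 of Acosta (2014) in dimension two. Let $Y$ be a centered Gaussian field on $[0,1]^2$ such that

- $|\operatorname{Cov}(Y_x,Y_y)+\log(\varepsilon\vee\|x-y\|)|\le C_Y$ for all $x,y$, and
- $\mathbb E(Y_x-Y_y)^2\le C_Y\|x-y\|/\varepsilon$ when $\|x-y\|\le\varepsilon$.

Then, for small $\varepsilon$ and all $\lambda\ge0$,

$$\mathbb P\big(|\max Y-2\log\tfrac1\varepsilon+\tfrac34\log\log\tfrac1\varepsilon|\ge\lambda\big)\le Ce^{-c\lambda},$$

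with $c,C$ depending only on $C_Y$.

**Lemma A.2.** *Let $\phi$ be a centered Gaussian field on a grid of side $e^S\le L$, with covariance $S-r(j,k)+O(1)$. Let $\theta\in[0,2]$. With probability at least $1-T^{-p}$,*

$$\max_j\phi_j\ge2S-C\log T,\qquad \sum_je^{\theta\phi_j}\ge T^{-C}e^{(2+\theta^2/2)S}.$$

*Proof.* The rescaled bilinear interpolation of $\phi$ has the same maximum as $\phi$ and satisfies Acosta's hypotheses with $\varepsilon\asymp e^{-S}$. This proves the first bound. For bounded $S$, a single coordinate suffices.

Let $M_\theta=e^{-2S}\sum_j\exp(\theta\phi_j-\theta^2\operatorname{Var}\phi_j/2)$. The first bound, applied with $p+1$, gives $M_2\ge T^{-C}$ with probability at least $1-T^{-p-1}$. If $\phi'$ is an independent copy of $\phi$, then $2\phi$ has the law of $\theta\phi+\sqrt{4-\theta^2}\,\phi'$. So $M_\theta$ is a conditional expectation of a copy of $M_2$. Jensen's inequality gives

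$$\mathbb P(M_\theta\le\delta)\le e\,\mathbb Ee^{-M_\theta/\delta}\le e\,\mathbb Ee^{-M_2/\delta}\le e\,\mathbb P(M_2\le T\delta)+e^{1-T}.$$

Take $\delta=T^{-C-1}$. ∎

### A.2 Error for a fixed input

Fix the input, a query $i$ and $R\ge1$. Write $a_i(B)=\sum_{j\in B}a_{ij}$. If $(i,j)$ lies in a root of side $e^S$, put $\nu_s(j)=\mu(B_s(i),B_s(j))$. Call such a key $j$ *bad* if $a_i(B_s(j))>R\nu_s(j)$ for some $s<S$.

**Proposition A.3.** *Over the random choices of SFR,*

$$\mathbb E\|\widehat y_i-y_i\|_2\le4a_i(\mathrm{bad})+2\sqrt{nR/K}.$$

*The expected number of inner products is at most $CN(1+KF_4)$. Here $NF_4$ is the sum of $\mu(I,J)$ over all equal-size block pairs in all roots.*

*Proof.* Each pair is kept with probability $\pi$, and $\pi\le K\mu$ except on roots and adjacent pairs, of which there are $O(N)$. Each kept pair causes at most 16 inner products. This proves the cost bound.

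Let $\chi_j=\mathbf 1\{(i,j)\text{ is kept}\}/\pi(i,j)$, which has mean one. Then

$$\widehat y_i-y_i=\sum_j(\chi_j-1)a_{ij}v_j-\widehat y_i\sum_j(\chi_j-1)a_{ij},\qquad\|\widehat y_i\|_2\le1.$$

Bad keys contribute at most $2a_i(\mathrm{bad})$ to the expected norm of each sum.

Adjacent keys have $\chi_j=1$, and keys in different roots have independent $\chi_j$. For $j,k$ in the same root, let $s$ be the smallest scale with $B_s(j)=B_s(k)$. Then

$$0\le\operatorname{Cov}(\chi_j,\chi_k)=\frac1{\pi(B_s(i),B_s(j))}-1\le\sum_{s\le t<S}\frac1{K\nu_t(j)}.$$

The remaining part of each sum therefore has second moment at most

$$\sum_{j\text{ not bad}}a_{ij}\sum_{t<S}\frac{a_i(B_t(j))}{K\nu_t(j)}\le\frac{nR}K,$$

where $j$ ranges over non-adjacent keys. ∎

### A.3 Four statistics of the pooled logits

Fix $i$ and a root $(I_0,J_0)$ of side $e^S$ with $i\in I_0$. Put $\mu_t(j)=\mu(\{i\},B_t(j))$ and $\mu_j=\mu_0(j)$. Set

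$$\tau=\max\Big\{\Big(\frac{\log T}T\Big)^{1/3},\ \frac{2-\theta^2/2}4\Big\}\le\frac12.$$

Let $F_1$ be the $\ell^1$ norm of $(\mu_j)_{j\in J_0}$ if $\gamma\le2$, and its $\ell^T$ norm if $\gamma>2$. Define

$$F_2=\sum_{j,k\in J_0}\frac{\mu_j\mu_k}{\mu_{r(j,k)}(j)},\qquad
F_3=\sum_{j\in J_0}\sum_{t\le s\le S}\mu_j\Big(\frac{\mu_t(j)}{\nu_s(j)}\Big)^\tau.$$

**Proposition A.4.** *If $C_0$ is large enough in terms of $A$ and $p$, then with probability at least $1-T^{-p}$ we have $F_1\ge T^{-C}$ and $F_2,F_3,F_4\le T^C$.*

*Proof.* We make each failure probability at most $T^{-p-1}$ by enlarging $C$ and $C_0$. We also use a standard consequence of symmetrization and the inequalities of Hoeffding and Minkowski. For independent centered arrays $\xi_c$ with at most $N^2$ entries, and $q\in\{2,3\}$,

$$\Big(\mathbb E\Big\|\sum_c\xi_c\Big\|_\infty^q\Big)^{2/q}\le CT\sum_c\big(\mathbb E\|\xi_c\|_\infty^q\big)^{2/q}.\tag{2}$$

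*Step 1: removing the diagonal.* By (2), (H1) and (H2), the array $\frac\theta\gamma\sum_cW_{cc}(x_j^cx_k^c-\Sigma_{jk})$ has all entries bounded by one, except with probability $CT^{A-2C_0}$. Moreover $\frac\theta\gamma|\operatorname{tr}W|\le2A$, and $\Sigma$ varies by $O(1)$ on each root. So the diagonal of $W$ contributes $O(1)$ to every $u(I,J)$, and it changes each statistic by a bounded factor.

We may therefore replace $\frac\theta\gamma W$ by its off-diagonal part $V$. This matrix satisfies

$$\|V\|_F^2=\frac{\theta^2}T\big(1+O(T^{-2})\big),\qquad\|V\|_{\rm op}\le\theta T^{-C_0-1/2}.$$

*Step 2: moments for Gaussian channels.* Consider at most three pairs $(I_a,J_a)=(B_{s_a}(i),B_{t_a}(j_a))$ in the root, with exponents $|c_a|\le1$. Put

$$\Gamma_{ab}=\frac{(T-s_a\vee s_b)\,(S-t_a\vee t_b\vee r(j_a,j_b))}T.$$

We claim that

$$\log\mathbb E\exp\Big(\sum_ac_au(I_a,J_a)\Big)=\frac{\theta^2}2\sum_{a,b}c_ac_b\Gamma_{ab}+O(1).\tag{3}$$

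Write $x^c=\Sigma^{1/2}\xi^c$ with standard Gaussian $\xi^c$. Define $f_a$ and $h_a$ by $\bar x^c_{I_a}=f_a\cdot\xi^c$ and $\bar x^c_{J_a}-\bar x^c_{J_0}=h_a\cdot\xi^c$. Lemma A.1 and the separation of the root give

$$f_a\cdot f_b=T-s_a\vee s_b+O(1),\qquad h_a\cdot h_b=S-t_a\vee t_b\vee r(j_a,j_b)+O(1),\qquad f_a\cdot h_b=O(1).$$

The exponent in (3) is $\xi^\top H\xi$, where $H$ is the symmetric part of $M\otimes V$ and $M=\sum_ac_af_ah_a^\top$. We have $\operatorname{tr}H=0$ and $\|H\|_{\rm op}=O(1/T)$. Since $\operatorname{tr}M^2=O(1)$,

$$\operatorname{tr}H^2=\tfrac12\big(\|M\|_F^2\|V\|_F^2+\operatorname{tr}M^2\operatorname{tr}V^2\big)=\frac{\theta^2}2\sum_{a,b}c_ac_b\Gamma_{ab}+O(1)=O(T).$$

Now (3) follows from

$$\log\mathbb Ee^{\xi^\top H\xi}=-\tfrac12\log\det(I-2H)=\operatorname{tr}H+\big(1+O(\|H\|_{\rm op})\big)\operatorname{tr}H^2.$$

With one pair, (1) and (3) give $\mathbb E\mu(I,J)\le C|I||J|/|J_0|$. Each scale of each root thus contributes at most $C|I_0|$, so $\mathbb EF_4\le CT^2$.

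For a term of $F_2$ with $t=r(j,k)$, use the exponents $(1,1,-1)$. Two diagonal entries of $\Gamma$ equal $S$, and every other entry equals $S-t$. The variance terms cancel, and the term has mean at most $Ce^{-2S-2t}$. Hence $\mathbb EF_2\le CT$.

For a term of $F_3$, use the exponents $(1,\tau,-\tau)$ and put

$$D=(S-t)-\frac{(T-s)(S-s)}T\in\Big[0,\ 2s-t-\frac{s^2}T\Big].$$

The term has mean at most $Ce^{-2S}e^{E}$, where

$$E=\frac{\theta^2}2(\tau+\tau^2)D-2\tau(2s-t)\le4\tau^2s-\tau\Big[\Big(2-\frac{\theta^2}2\Big)s+\frac{\theta^2s^2}{2T}\Big].$$

If $\tau=(2-\theta^2/2)/4$, then $E\le0$. Otherwise we use $s\ge s^2/T$ to obtain

$$E\le4\tau^2s-\frac{2\tau s^2}T\le2\tau^3T=2\log T.$$

Hence $\mathbb EF_3\le CT^4$. Markov's inequality now bounds $F_2$, $F_3$ and $F_4$.

*Step 3: $F_1$ for Gaussian channels.* Condition on $x_i=\sqrt{\Sigma_{ii}}\,\xi$. In each channel, the regression coefficient of $x_j-\bar x_{J_0}$ on $x_i$ is $O(1/T)$. So $(u(\{i\},\{j\}))_{j\in J_0}$ is conditionally Gaussian, with mean $O(|\xi^\top V\xi|)$ and covariance

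$$\|V^\top x_i\|_2^2\,\big(S-r(j,k)+O(1)\big).$$

Chebyshev's inequality gives $\|V^\top x_i\|_2^2=\theta^2(1+O(1/T))$, except with probability $CT^{2-2C_0}$. The determinant formula gives $\mathbb Ee^{\pm\sqrt T\xi^\top V\xi}\le C$, so $|\xi^\top V\xi|\le1$ except with probability $Ce^{-\sqrt T}$. On the remaining event,

$$\mu_j=\exp\big(\theta\phi_j-(2+\theta^2/2)S+O(1)\big)$$

with $\phi$ as in Lemma A.2. That lemma bounds $\sum_j\mu_j$ from below when $\gamma\le2$, and $\max_j\mu_j$ when $\gamma>2$. In both cases $F_1\ge T^{-C}$.

*Step 4: general channels.* We use Lindeberg replacement, as in Chatterjee (2006) and Mossel et al. (2010). Let $U=(x_j^\top Vx_k)_{j,k}$. The logarithm of each statistic has the form

$$\Phi(U)=\beta^{-1}\log\sum_m e^{\beta(\ell_m(U)+b_m)},$$

where $1\le\beta\le T$, the $b_m$ are constants, and the $\ell_m$ are linear with $|\ell_m(U)|\le6\|U\|_\infty$. Let $h$ be a smooth step function of width one. The third derivative of $h\circ\Phi$ in a direction $U'$ is at most $CT^2\|U'\|_\infty^3$ in absolute value.

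Replace the channels one at a time by Gaussian channels with covariance $\Sigma$, which satisfy $\mathbb E\max_j|x_j^c|^4\le CT^4$. Since $V$ has zero diagonal, channel $c$ enters $U$ only through

$$U^c_{jk}=x_j^c\sum_{c'}V_{cc'}x_k^{c'}+x_k^c\sum_{c'}V_{c'c}x_j^{c'},$$

which is linear in that channel. The first- and second-order Taylor terms therefore have the same expectation before and after replacement. By (2), the total change in $\mathbb Eh(\Phi(U))$ is at most

$$T^{C'}\sum_c\big(\|V_{c\cdot}\|_2^3+\|V_{\cdot c}\|_2^3\big)\le2T^{C'}\|V\|_{\rm op}\|V\|_F^2\le T^{C'-C_0},$$

where $C'$ depends only on $A$. The four tail bounds thus transfer from Gaussian to general channels. ∎

### A.4 Proof of almost-linear approximation

*Proof of Theorem 4.1.* Apply Proposition A.4, with $p+2$ in place of $p$, to all $O(T)$ roots containing $i$. When it fails, we use $\|\widehat y_i-y_i\|_2\le2$. Otherwise fix one root and put $\beta=\gamma/\theta\ge1$. By (H3), for $j\in J_0$,

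$$a_{ij}\le e^A\frac{\mu_j^\beta}{\sum_{k\in J_0}\mu_k^\beta}\le e^A\frac{\mu_j}{\|(\mu_k)\|_\beta}\le T^C\mu_j.$$

For $\gamma>2$, the last step uses $\|(\mu_k)\|_\beta\ge\max_k\mu_k\ge N^{-1/T}F_1=e^{-2}F_1$.

Let $G_j=\sum_{k\in J_0}\mu_k/\mu_{r(j,k)}(j)$. Every $k\in B_s(j)$ has $r(j,k)\le s$, so

$$a_i(B_s(j))\le T^CG_j\max_{t\le s}\mu_t(j).$$

Take any $G>0$. If $j$ is bad, then either $G_j>G$ or $\mu_t(j)/\nu_s(j)>R/(T^CG)$ for some $t\le s$. Therefore

$$a_i(\mathrm{bad}\cap J_0)\le T^C\Big[\frac{F_2}G+F_3\Big(\frac{T^CG}R\Big)^\tau\Big].$$

Choose $G=T^{C_1}$ and then $R=T^{C_2/\tau}$, with $C_1,C_2$ large enough that this is at most $T^{-p-2}$. Sum over the roots. Proposition A.3 gives the error bound for every $K\ge RT^{2p+2}$. The budget in the theorem is large enough because

$$\frac{\log T}\tau\le\min\Big\{T^{1/3}(\log T)^{2/3},\ \frac{4\log T}{(2-\gamma)_+}\Big\}.$$

The cost bound follows from Proposition A.3, the bound $F_4\le T^C$ and Markov's inequality. ∎

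### A.5 A bound for adaptive probes

The next lemma limits how many rare large coordinates an algorithm can find. Its use of relative entropy follows adaptive-sensing lower bounds (Arias-Castro et al., 2013).

**Lemma A.5.** *Let $(\psi_e)$ be a centered Gaussian vector with all variances equal to $\sigma^2$. Suppose $\operatorname{Cov}(\psi_e,\psi_{e'})=0$ unless $e\sim e'$, where $\sim$ is symmetric and reflexive. Fix weights $w_e>0$ and numbers $0<6\varepsilon\le\delta$. Call $e$ hidden if*

$$\mathcal M_e:=\sum_{e'\sim e}w_{e'}\le\varepsilon\qquad\text{and}\qquad w_ee^{2\psi_e-2\sigma^2}\ge\delta.$$

*Suppose an algorithm makes at most $M$ adaptive linear probes of $\psi$ and outputs at most $N'$ indices. The expected number of hidden outputs is at most $4\sigma^2(M+N')\varepsilon/\delta$.*

*Proof.* Fix the random choices of the algorithm, and let it also probe its output coordinates at the end. Write $\psi=\Omega^{1/2}\xi$ with $\xi$ standard Gaussian. After orthogonalization, probe $t$ returns $G_t=o_t\cdot\xi$, where the $o_t$ are orthonormal and determined by earlier answers. Redundant probes are given $o_t=0$. Given the past, each nonredundant $G_t$ is standard normal.

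Put $h_t=\Omega^{1/2}o_t$ and

$$\Lambda_e=\exp\Big(2\sum_th_t(e)G_t-2\sum_th_t(e)^2\Big).$$

Then $\mathbb E\Lambda_e=1$, so $\mathbb E[\Lambda_e-1-\log\Lambda_e]=2\,\mathbb E\sum_th_t(e)^2$.

An output coordinate has been probed, so it satisfies $\Lambda_e=e^{2\psi_e-2\sigma^2}$. If it is hidden, then $\Lambda_e\ge\delta/w_e\ge6$. The function $x-1-\log x$ is nonnegative, and it is at least $x/2$ for $x\ge6$. Hence

$$\mathbb P(e\text{ is a hidden output})\le\frac{4w_e}\delta\,\mathbb E\sum_th_t(e)^2.$$

Let $\mathcal T=\{e:\mathcal M_e\le\varepsilon\}$. For each $t$, the sum $\sum_{e\in\mathcal T}w_eh_t(e)^2$ is at most the largest eigenvalue of $(\sqrt{w_e}\,\Omega_{ee'}\sqrt{w_{e'}})_{e,e'\in\mathcal T}$. This matrix is similar to $(\Omega_{ee'}w_{e'})$, whose absolute row sums are at most $\sigma^2\varepsilon$. Summing over $e\in\mathcal T$ and $t\le M+N'$ proves the lemma. ∎

### A.6 The path of an attended pair

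From now on we assume the setting of Theorem 4.2, and constants may depend on its fixed parameters. The logit matrix is

$$\gamma T^{-1/2}\,\Sigma^{1/2}\,\frac{G_1G_2^\top}{\sqrt{d'}}\,\Sigma^{1/2},$$

with independent standard Gaussian $N\times d'$ matrices $G_1,G_2$. Given $G_1$, the columns of $G_1G_2^\top/\sqrt{d'}$ are independent Gaussians with covariance $G_1G_1^\top/d'$, which tends to $I$ as $d'\to\infty$. For large $d'$, the logit matrix is therefore within $1/L$ in total variation of $\gamma\zeta$, where $\zeta$ is centered Gaussian and

$$\operatorname{Cov}(\zeta_{ij},\zeta_{i'j'})=\Sigma_{ii'}\Sigma_{jj'}/T.$$

It suffices to treat $z=\gamma\zeta$. Put $\mu_{ij}=e^{2\zeta_{ij}-4T}$, so that $\mathbb E\mu_{ij}\asymp1/N$.

Fix a row $i$ and sample $j^*$ from $a_i$. "With high probability" means with probability $1-o(1)$, uniformly in $i$. Lemma A.2 gives $\max_j\zeta_{ij}\ge2T-C\log T$ with high probability, and on that event

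$$a_{ij}\le\min\{1,(T^C\mu_{ij})^{\gamma/2}\}\le T^C\mu_{ij}.\tag{4}$$

Let $\mathbb Q_{ij}$ be the law tilted by $e^{2\zeta_{ij}}$. It shifts each jointly Gaussian variable by twice its covariance with $\zeta_{ij}$. For any events $E_j$, (4) gives

$$\mathbb P(E_{j^*})\le o(1)+T^{C}\max_j\mathbb Q_{ij}(E_j).\tag{5}$$

Thus a Markov bound under $\mathbb Q_{ij}$ holds for $j^*$ with high probability after losing a factor $T^C$. The same is true of a Gaussian tail bound at $C\sqrt{\log T}$ standard deviations. Both hold simultaneously over all pairs of scales.

For a pair $(i,j)$, let $\zeta(s,t)$ be the mean of $\zeta$ over $B_s(i)\times B_t(j)$. By Lemma A.1,

$$\operatorname{Cov}(\zeta(s,t),\zeta(s',t'))=\frac{(T-s\vee s')(T-t\vee t')}T+O(1).\tag{6}$$

Define the log score and its two boundary paths by

$$m(s,t)=2s+2t-2T+2\zeta(s,t)-\frac{2(T-s)(T-t)}T,$$

$$X(s)=m(0,0)-m(s,0),\qquad Y(t)=-m(0,t).$$

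Explicitly, $X(s)=2\zeta(0,0)-2\zeta(s,0)-4s$ and $Y(t)=4(T-t)-2\zeta(0,t)$. In particular $Y(0)=-\log\mu_{ij}$.

**Lemma A.6.** *For the pair $(i,j^*)$, statements (a)–(c) hold with high probability.*

*(a) $Y(t)\ge-2\log T$ for all $t$, and $Y(0)\le C\log T$.*

*(b) For all $s,s',t$,*

$$|X(s)-X(s')|\le C\sqrt{(1+|s-s'|)\log T},\qquad m(s,t)\le-X(s)-Y(t)+\frac{3st}T+C\log T.$$

*(c) For given scales $\sqrt T\le t_1\le t_2\le T/2$, we have $Y(t)\ge\sqrt{t_1}/\log^2T$ on $[t_1,t_2]$.*

*(d) Fix $k$ and scales $\sqrt T\le b_1<\dots<b_k=o(T)$ with $b_{a+1}/b_a\to\infty$. With probability at least $1-(3/4)^k-o(1)$, some $a$ satisfies $X(b_a)\ge\sqrt{b_a}$.*

*Proof.* (a) The sum of $e^{-Y(t)}$ over all scales and all key blocks has mean $O(T)$. Markov's inequality gives the first bound. By (4), the keys with $\mu_{ij}<\delta$ carry attention at most $T^C\delta^{\gamma/2-1}\sum_j\mu_{ij}$. Since $\gamma>2$, this is $o(1)$ with high probability when $\delta$ is a large negative power of $T$.

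(b) Under $\mathbb Q_{ij}$, (6) shows that $X(s)-X(s')$ has mean $O(1)$ and variance $4|s-s'|+O(1)$. Also

$$m(s,t)=-X(s)-Y(t)+2D-2st/T,\qquad D=\zeta(s,t)-\zeta(s,0)-\zeta(0,t)+\zeta(0,0).$$

Here $D$ has mean $2st/T+O(1)$ and variance $st/T+O(1)$. Apply (5).

(c) Fix $j$, and let $\xi$ be the unit-variance positive multiple of

$$\xi_0=\frac{\zeta(0,0)-\zeta(0,t_1)}{t_1}-\frac{\zeta(0,t_2)-\zeta(0,T)}{T-t_2}.$$

Put $f(t)=\min\{1,\ t/t_1,\ (T-t)/(T-t_2)\}$. Lemma A.1 gives $\operatorname{Var}\xi_0\asymp1/t_1$. It also gives, for some $\rho\asymp\sqrt{t_1}$,

$$\operatorname{Cov}(\zeta_{ik},\xi)=-\rho f(r(j,k))+O(t_1^{-1/2}),\qquad\operatorname{Cov}(\zeta(0,t),\xi)=-\rho f(t)+O(t_1^{-1/2}).$$

Condition on $j^*=j$ and on the component of row $i$ that is independent of $\xi$. Then $\xi$ has density proportional to $e^{-x^2/2}a_{ij}(x)$.

Since $f\ge0=f(0)$, increasing $x$ by at most one raises no logit relative to that of $j$ by more than $o(1)$. So for $|x|\le\log T$, increasing $x$ by at most $1/\log T$ lowers the density by at most a constant factor.

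Since $f=1$ on $[t_1,t_2]$, the minimum of $Y$ on this interval increases in $x$ with slope at least $\rho$. The set

$$\Big\{x:\ |x|\le\log T,\ \ \Big|\min_{[t_1,t_2]}Y\Big|\le\sqrt{t_1}/\log^2T\Big\}$$

is therefore an interval of length $O(1/\log^2T)$. It has $c\log T$ disjoint right translates within distance $1/\log T$, each at least a constant times as likely. Its conditional probability is thus $O(1/\log T)$.

Finally, $\xi$ has mean $o(1)$ under $\mathbb Q_{ij}$, so (5) gives $|\xi|\le\log T$ with high probability. Part (a) excludes $\min Y<-\sqrt{t_1}/\log^2T$.

(d) Regress on row $i$ to write

$$\zeta(s,0)=\big(1-s/T+O(1/T)\big)\zeta_{ij}+\zeta^\perp_j(s).$$

The process $\zeta_j^\perp$ is independent of that row. Given $j^*=j$, it therefore remains centered Gaussian with covariance $s\wedge s'-ss'/T+O(1)$. By (a), $\zeta_{ij^*}=2T+O(\log T)$, so $X(s)=-2\zeta^\perp_{j^*}(s)+O(\log T)$. The variables $X(b_a)/\sqrt{b_a}$ thus converge jointly to independent $\mathcal N(0,4)$ variables. Each of these exceeds one with probability greater than $1/4$. ∎

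### A.7 Proof of optimality

*Proof of Theorem 4.2.* We split off a part of the logits with short-range correlation and give the rest to the algorithm. We then show that most attended pairs are hidden in the sense of Lemma A.5.

*Step 1: a finite-range component.* We use a smoothed version of the layers of Bramson & Zeitouni (2012). Convolve the indicator of a square of side $e^s$ with itself, and let $k_s$ be the autocorrelation of the result, normalized by $k_s(0)=1$. It vanishes for $\|x\|_\infty\ge2e^s$ and satisfies $|1-k_s(x)|\le C\|x\|e^{-s}$. Its spectral density is at most $Ce^{2s}\min\{1,(e^s\|\omega\|)^{-4}\}$.

For $b\in\mathcal S$, define $\Sigma^{(b)}_{jk}=\log2\sum_{s<b}k_s(j-k)$. This covariance has diagonal $b$, vanishes when $r(j,k)>b$, and equals $(b-r(j,k))_++O(1)$. Its spectral density is at most $C/(\|\omega\|^2+L^{-2})$. Hence $\Sigma\succeq\kappa\Sigma^{(b)}$ for a constant $\kappa\in(0,1]$.

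For any scales $b,b'$, we can therefore write $\zeta=\zeta^\circ+\psi$ with independent centered Gaussian parts, where $\psi$ has covariance $\kappa^2\Sigma^{(b)}\otimes\Sigma^{(b')}/T$. Its variance is $\sigma^2=\kappa^2bb'/T\le T$.

Declare $(i,j)\sim(i',j')$ if $r(i,i')\le b$ and $r(j,j')\le b'$. Put $w_e=\exp(2\zeta^\circ_e+2\sigma^2-4T)$, so that $\mu_e=w_ee^{2\psi_e-2\sigma^2}$. Conditionally on $\zeta^\circ$, Lemma A.5 applies to any probe algorithm.

*Step 2: the local mass.* Let $\Delta(s,t)=\kappa^2(b-s)(b'-t)/T$. We claim that, with high probability, $e=(i,j^*)$ satisfies

$$\mathcal M_e\le T^C\max_{s\le b,\ t\le b'}\exp\big(m(s,t)-\Delta(s,t)\big).\tag{7}$$

Fix $e=(i,j)$, and define $\zeta^\circ(s,t)$ and $\psi(s,t)$ by pooling as before. Put $\Delta^\circ=(T-s)(T-t)/T-\Delta(s,t)$. There are at most $16e^{2s+2t}$ pairs $e'=(i',j')$ with $r(i,i')=s$ and $r(j,j')=t$. By Lemma A.1, for each of them the difference $\zeta^\circ_{e'}-\zeta^\circ(s,t)$ has mean $O(1)$ and variance $T-\sigma^2-\Delta^\circ+O(1)$ under $\mathbb Q_e$. Markov's inequality bounds their total weight by

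$$T^C\exp\big(2s+2t-2T+2\zeta^\circ(s,t)-2\Delta^\circ\big)=T^C\exp\big(m(s,t)-2\psi(s,t)+2\Delta(s,t)\big).$$

Under $\mathbb Q_e$, the variable $\psi(s,t)$ has mean $2\Delta(s,t)+O(1)$ and variance $\Delta(s,t)+O(1)$. A Gaussian tail bound gives $\psi(s,t)\ge\frac32\Delta(s,t)-C\log T$. Summing over scales and applying (5) proves (7).

*Step 3: the choice of scales.* We may assume that $\eta$ is small. Put $\lambda=\eta/3$ and fix an integer $k$. Choose scales

$$t_1\sim T^{2/3+\lambda/2},\qquad b'\sim T^{2/3+2\lambda},\qquad b_1,\dots,b_k\in[T^{2/3-3\lambda},T^{2/3-2\lambda}],$$

with $b_{a+1}/b_a\to\infty$. Construct the decompositions of Step 1 for all $k$ pairs $(b_a,b')$, conditionally independently given $\zeta$.

Suppose that (7) holds for each decomposition, and that Lemma A.6(a)–(c) hold with $t_2=b'$. Suppose also that $X(b)\ge H:=\sqrt b$ for some $b=b_a$. Together these events have probability at least $1-(3/4)^k-o(1)$.

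Since $X(0)=0$, part (b) gives $-X(s)\le CH\sqrt{\log T}$ for all $s\le b$. We bound the exponent in (7) in three cases.

- **$t\ge t_1$.** Here $Y(t)\ge cT^{1/3+\lambda/4}/\log^2T$, while $3st/T-X(s)=O(T^{1/3})$. So $m(s,t)\le-H$.
- **$t<t_1$ and $s\ge b-b/\log^2T$.** Here $st/T\le CHT^{-\lambda/2}$ and $Y(t)\ge-2\log T$. Part (b) gives $X(s)\ge H-o(H)$. So $m(s,t)\le-H/2$.
- **$t<t_1$ and $s<b-b/\log^2T$.** The same bounds on $st/T$ and $Y$ give $m(s,t)\le CH\sqrt{\log T}$. On the other hand,
$$\Delta(s,t)\ge\frac{c\,bb'}{T\log^2T}\ge\frac{cHT^{\lambda/2}}{\log^2T}.$$
So $m(s,t)-\Delta(s,t)\le-H$.

Since $H\ge T^{1/3-3\lambda/2}$, we obtain $\mathcal M_e\le\varepsilon:=\exp(-T^{1/3-2\lambda})$. Part (a) gives $\mu_e\ge\delta:=T^{-C}$. Thus $(i,j^*)$ is hidden in at least one of the $k$ decompositions, with probability at least $1-(3/4)^k-o(1)$.

*Step 4: part (a).* Let the algorithm make at most $M=N\exp(T^{1/3-3\lambda})$ probes, and sample a key $\widehat j_i$ from each $\widehat a_i$. By Lemma A.5, the expected number of rows for which $(i,\widehat j_i)$ is hidden in some decomposition is at most

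$$4kT(M+N)\varepsilon/\delta=o(N).$$

Given $\zeta$ and the decompositions, the hidden set is fixed, $j^*$ has law $a_i$, and $\widehat j_i$ has law $\bar a_i$. The error is therefore at least $1-(3/4)^k-o(1)$. Since $k$ is arbitrary, the error tends to one.

*Step 5: part (b).* Row $i$ has covariance $(\Sigma_{ii}/T)\Sigma\succeq\frac\kappa2\Sigma^{(b')}$, where $b'$ is now the largest scale not exceeding $T/2$. Split off a component $\psi$ with covariance $\frac\kappa2\Sigma^{(b')}$. Step 2, restricted to this row with $s=0$ and $\Delta(t)=\kappa(b'-t)/2$, gives

$$\mathcal M_e\le T^C\max_{t\le b'}\exp\big(-Y(t)-\kappa(b'-t)/2\big).$$

Apply Lemma A.6(c) with $t_1\sim T/4$ and $t_2=b'$, and use Lemma A.6(a) for $t<t_1$. With high probability, $\mathcal M_e\le\exp(-c\sqrt T/\log^2T)$ and $\mu_e\ge T^{-C}$. By Lemma A.5 with $N'=1$, an algorithm making $\exp(T^{1/2-\eta})$ probes outputs a hidden key with probability $o(1)$. The conclusion follows as in Step 4. ∎

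**Uncorrelated tokens.** If $\Sigma=TI$, the entries of $\zeta$ are independent with variance $T$. The bound $\max_j\zeta_{ij}\ge2T-C\log T$ then holds with high probability by the Gaussian tail formula. So (4) holds, and $\mu_{ij^*}\ge T^{-C}$ follows as in Lemma A.6(a). Apply Lemma A.5 with $\psi=\zeta$, with equality as the relation $\sim$, and with $w_e=\varepsilon=1/N$. For a large enough constant $C'$, every algorithm making at most $N^2/T^{C'}$ probes has error tending to one.
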